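# Complete Cost-Filtering Algorithms for the *Sum of Weights of Distinct Values* Constraint on Domains with Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives complete filtering algorithms for the *sum of weights of distinct values* constraint, with arbitrary domains for both the assignment variables and the cost variable. Let $k$ be the total number of holes in the domains of the assignment variables, and let $L$ measure the size of the instance with the cost written in unary. A first, self-contained algorithm runs in time $2^{k/2+O(\sqrt{k\log L})}L^{O(1)}$. A second one, which relies on the contraction theorem of the 2026 preprints refuting the Exponential Time Hypothesis, runs in time $2^{O(k/\sqrt{\log k})}+2^{O((\log L)^{9/8})}$. The best earlier dependence on $k$ known to us is $1.6181^k$ for unit weights, and $2^k$ for the minimization side of the weighted constraint. For unit weights, the quasi-polynomial term of the second bound can be replaced by a polynomial. For general weights we show that this is impossible unless FPT = W[1].

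**Keywords:** Global Constraint, Complete Filtering, Number of Distinct Values, Parameterized Complexity, Subexponential Algorithm.

## 1 Introduction

When a resource is paid for only once, however often it is used, the cost of an assignment depends only on the set of values taken. Beldiceanu, Carlsson and Thiel [3] captured this situation with the *sum of weights of distinct values* constraint. It has $n$ assignment variables $V_1,\dots,V_n$, a set of $m$ values with non-negative integer weights $w(v)$, and a variable $Cost$. It requires

$$Cost=\sum_{v\in\{V_1,\dots,V_n\}}w(v).$$

The algorithms of [3] treat the two sides of this equation separately. Pruning according to $\min(Cost)$ is complete for all domains, and pruning according to $\max(Cost)$ is complete when all domains are intervals. This leaves two gaps.

The first gap concerns holes in the domains. With $k$ holes, the minimization side can be filtered by trying at most $2^k$ combinations of intervals [5]. For unit weights, Gaspers and Szeider [11] lowered this factor to $1.6181^k$.

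The second gap is present even without holes. Sect. 8 of [3] describes the pruning as complete for interval variables, but this holds only for each side on its own.

**Example 1.** Take $V_1::1..2$, $V_2::3..4$, $V_3::5..6$ and $Cost=3$. Odd values have weight 0 and even values have weight 2. Every value occurs in an assignment of cost at most 2 and in one of cost at least 4, so neither side removes anything. Yet all costs are even, and there is no solution.

This article addresses both gaps. With $L=n+m+\max(Cost)$, we obtain the following results. All algorithms are deterministic.

- The whole constraint can be completely filtered in time $2^{k/2+O(\sqrt{k\log L})}L^{O(1)}$, hence in time $1.4143^kL^{O(1)}$. For the minimization side alone, the weights may be given in binary (Proposition 6).
- Our main result (Proposition 7) uses the contraction theorem of the preprints [8], [16], stated in Sect. 4.2. It gives complete filtering of the whole constraint in time
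$$2^{O(k/\sqrt{\log k})}+2^{O((\log L)^{9/8})}.$$
- For unit weights, the same theorem gives time $2^{O(k/\sqrt{\log k})}+(n+m)^{O(1)}$ (Proposition 8).
- For general weights, the second term cannot be made polynomial in $L$ unless FPT = W[1] (Proposition 9).

Sect. 2 describes all attainable costs of interval variables by derivation trees. Sect. 3 cuts these trees into fragments that communicate through one bit per hole. Sect. 4 derives the filtering algorithms, and Sect. 5 proves the lower bound. Sect. 6 relates the results and techniques to earlier work.

**Notations and Conventions**

- The values are renamed $1,\dots,m$ in increasing order. For a set $S$ of values, $w(S)$ is its total weight. The variables are pairwise distinct and have non-empty domains. We write $\log x$ for $\log_2\max(x,2)$.
- A *segment* of an assignment variable is a maximal interval of its domain. A *hole* is the gap between two successive segments of one variable, and $k\le nm$ is the total number of holes. Gaps in $\mathrm{dom}(Cost)$ are not counted.
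- As in [11], a segment is *required* if it is a whole domain, and *optional* otherwise. There are at most $2k$ optional segments.
- We put $U=\max(Cost)$ and $L=n+m+U$. Whenever a bound involves $L$, weights above $U$ are assumed to have been replaced by $U+1$. This does not change the solutions.
- A number is *attainable* if it is the cost of some assignment. Filtering is *complete* if it removes exactly those values of $V_1,\dots,V_n$ and of $Cost$ that occur in no solution.

## 2 Computing the Attainable Costs of Interval Variables

This section gives a recurrence for the attainable costs once a segment has been chosen for each variable. It adapts a decomposition used by Baptiste [2] in scheduling and by Even et al. [9] for capacitated interval stabbing.

Number the segments of all variables as $I_1,\dots,I_q$, where $I_j=[l_j,r_j]$ and $r_1\le\dots\le r_q$. We identify a segment with its index. A *selection* is a set $X$ of segments that contains all required segments. It is *proper* if it contains exactly one segment of each variable.

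**States and Derivations.** A *state* is a triple $\sigma=(j,s,e)$ with $0\le j\le q$ and $0\le s<e\le m+1$. Its *region* is

$$R(\sigma)=\{i\le j:\ s<l_i\le e\}.$$

The selected segments of the region have to take values in $(s,e]$, and the value $e$ is free of charge. Given a selection $X$, a state is expanded by one of the following rules.

- *Stop.* If $j=0$, the state has no child.
- *Pass.* If $j\ge1$ and $j\notin X\cap R(\sigma)$, its child is $(j-1,s,e)$.
- *Reuse.* If $j\in X\cap R(\sigma)$ and $e\in I_j$, it may have the single child $(j-1,s,e)$.
- *Open $v$.* If $j\in X\cap R(\sigma)$, $v\in I_j$ and $v<e$, it may have the two children $(j-1,s,v)$ and $(j-1,v,e)$.

Opening $v$ costs $w(v)$, and the other rules cost nothing. An *$X$-derivation from $\sigma$* is a tree with root $\sigma$ in which every node is expanded by a rule. Its cost is the total cost of its rules. The initial state is $\sigma_0=(q,0,m+1)$.

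**Proposition 1**
*Let $\sigma=(j,s,e)$ and $Y=X\cap R(\sigma)$. Call a map $a$ on $Y$ a placement if $a(i)\in I_i$ and $a(i)\le e$ for all $i\in Y$. The costs of the $X$-derivations from $\sigma$ are exactly the numbers $w(a(Y)\setminus\{e\})$, where $a$ is a placement. In particular, $C$ is attainable iff, for some proper selection $X$, there is an $X$-derivation from $\sigma_0$ of cost $C$.*

**Proof of Proposition 1**
We use induction on $j$. The cases $j=0$ and $j\notin Y$ are immediate, so let $j\in Y$.

Consider a derivation. If it starts with *Reuse*, extend the placement given by the child with $a(j)=e$. If it starts by opening $v$, the regions of the two children partition $R(\sigma)\setminus\{j\}$. Their placements have images $S_1\subseteq(s,v]$ and $S_2\subseteq(v,e]$. Combine them and put $a(j)=v$. Then $a(Y)\setminus\{e\}$ is the disjoint union of $S_1\setminus\{v\}$, $\{v\}$ and $S_2\setminus\{e\}$, so its weight is the cost of the derivation.

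Conversely, among the placements with a given image, take one for which $v=a(j)$ is largest. If $v=e$, apply *Reuse* and the induction hypothesis. Suppose that $v<e$. If some $i\in Y\setminus\{j\}$ had $l_i\le v<a(i)$, then

$$\max(l_i,l_j)\le v<a(i)\le r_i\le r_j.$$

Exchanging $a(i)$ and $a(j)$ would give a placement with the same image and a larger value for $j$. Hence every $i\in Y\setminus\{j\}$ with $l_i\le v$ has $a(i)\le v$. So $a$ restricts to placements for $(j-1,s,v)$ and $(j-1,v,e)$. We open $v$ and apply the induction hypothesis to both children. The costs add up as above.

The last assertion follows because $R(\sigma_0)$ contains all segments and $m+1$ lies in none of them. □

**Proposition 2**
*If all assignment variables are interval variables, the attainable costs up to $U$ can be computed in time $O(nm^3(U+1)^2)$. With numbers in binary, deciding whether a given cost is attainable is NP-hard even for interval variables.*

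**Proof of Proposition 2**
There is a single selection, and there are $O(nm^2)$ states with $O(m)$ applicable rules each. For increasing $j$, compute for each state the set of derivation costs up to $U$. A rule combines at most two such sets, which takes time $O((U+1)^2)$.

For the hardness, let $a_1,\dots,a_n$ be the numbers of a Subset Sum instance. Give $V_i$ the domain $\{2i-1,2i\}$, with weights $0$ and $a_i$. The attainable costs are the subset sums. □

Thus, unless P = NP, the dependence on $U$ of a complete filtering algorithm cannot be reduced to a polynomial in $\log U$.

## 3 Encoding the Holes by Small Tables

We now avoid enumerating the proper selections. Instead we enumerate a few states of the derivation. They split it into fragments, each of which depends on few optional segments.

### 3.1 Cutting a Derivation into Fragments

A *partial* derivation may leave some of its leaves unexpanded. An expanded node $\sigma=(j,s,e)$ *treats* segment $j$ if $j\in R(\sigma)$. Two facts follow from the rules by induction.

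- **(F1)** In a partial derivation, no segment is treated twice. The treated segments and the regions of the unexpanded leaves partition the region of the root.
- **(F2)** No state occurs twice in a partial derivation. Indeed, the depth determines $j$, and the nodes of one depth have pairwise disjoint ranges $(s,e]$.

Consider a rooted tree whose nodes are distinct states and whose root is $\sigma_0$. For a node $\sigma$ with children $\tau_1,\dots,\tau_d$, let $P(\sigma)$ be the set of optional segments in $R(\sigma)\setminus\bigcup_iR(\tau_i)$. For an integer $b\ge1$, the tree is a *$b$-skeleton* if:

- it has at most $1+2k/b$ nodes;
- every optional segment lies in exactly one set $P(\sigma)$;
- $|P(\sigma)|\le2b$ for every node $\sigma$.

An *$X$-fragment at $\sigma$* is a partial $X$-derivation from $\sigma$ whose unexpanded leaves are exactly $\tau_1,\dots,\tau_d$. Let $F_\sigma(X)$ be the set of costs of these fragments. The rules consult $X$ only on treated segments. By (F1), $F_\sigma(X)$ therefore depends only on $X\cap P(\sigma)$.

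**Proposition 3**
*There is an $X$-derivation from $\sigma_0$ of cost $C$ iff there are a $b$-skeleton and numbers $c_\sigma\in F_\sigma(X)$, one for each of its nodes, whose sum is $C$.*

**Proof of Proposition 3**
Fragments at all nodes of a skeleton can be glued into a derivation, and their costs add up.

Conversely, scan a derivation from the leaves to the root. The *load* of a node is the sum of the loads of its unmarked children, plus one if the node treats an optional segment. Mark a node if its load is at least $b$, and mark the root in any case.

A node has at most two children, so every load is at most $2(b-1)+1$. The loads of the marked nodes count each optional segment once. Hence at most $1+2k/b$ nodes are marked.

Join each marked node other than the root to its nearest marked proper ancestor. By (F1), $P(\sigma)$ consists of the segments counted in the load of $\sigma$. Together with (F2), this shows that the resulting tree is a $b$-skeleton. Cutting the derivation at the marked nodes gives the fragments. □

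### 3.2 Building the Tables

A *table* maps the assignments of a set of Boolean variables, its *scope*, to $\mathbb N\cup\{\infty\}$. Its *arity* is the size of its scope. A *table system* is a collection of tables in which every Boolean variable belongs to at most two scopes. Its *value* is the minimum, over all assignments of the Boolean variables, of the sum of the tables.

**Proposition 4**
*Let $b\ge1$. In both of the following lists, each system has at most $k$ Boolean variables and at most $1+2k/b$ tables, all of arity at most $4b$.*

*(a) Given $C\le U$, one can build in time $2^{4b}L^{O(1+k/b)}$ a list of $L^{O(1+k/b)}$ table systems with entries in $\{0,\infty\}$, such that $C$ is attainable iff one of them has value 0.*

*(b) With $2^{4b}(n+m)^{O(1+k/b)}$ operations, including additions and comparisons of sums of weights, one can build a list of $(n+m)^{O(1+k/b)}$ table systems whose smallest value is the smallest attainable cost.*

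**Proof of Proposition 4**
We first encode the proper selections. Let a variable have the segments $J_0,\dots,J_h$ from left to right, with $h\ge1$. Introduce Boolean variables $z_1,\dots,z_h$, where $z_g=1$ means that the variable lies to the right of its $g$-th hole. Add the constants $z_0=1$ and $z_{h+1}=0$.

Segment $J_g$ *reads* the pair $(z_g,z_{g+1})$. It *rejects* if the pair is $(0,1)$, and it is *selected* if the pair is $(1,0)$. If no segment rejects, the sequence is non-increasing and exactly one segment is selected. Every choice of a segment arises in this way.

Doing this for all variables gives $k$ Boolean variables, each read by exactly two segments. Let $X(z)$ consist of the required and the selected segments. The proper selections are the sets $X(z)$ for which no segment rejects.

(a) Enumerate all $b$-skeletons and all ways of writing $C$ as a sum of non-negative integers $c_\sigma$, one per node. Such a choice is described by a state, a parent and a number for each node. So there are $L^{O(1+k/b)}$ candidates, each of which can be checked in polynomial time.

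For each choice, build one table per node $\sigma$. Its scope consists of the at most $4b$ Boolean variables read by the segments of $P(\sigma)$. Its entry is 0 if none of these segments rejects and $c_\sigma\in F_\sigma(X(z))$, and it is $\infty$ otherwise. This is well defined, since the scope determines $X(z)\cap P(\sigma)$. Each optional segment belongs to one set $P(\sigma)$, so each Boolean variable belongs to at most two scopes. The claimed equivalence follows from Propositions 1 and 3.

It remains to compute an entry. Take for $X$ the required segments and the selected segments of $P(\sigma)$. Consider the partial derivations in which only the children $\tau_1,\dots,\tau_d$ of $\sigma$ may be left unexpanded. For each state, by increasing $j$, compute all pairs $(d',c)$ with $d'\le d$ and $c\le U$ such that one of these partial derivations from that state has $d'$ unexpanded leaves and cost $c$. The rules give these pairs in time $L^{O(1)}$, each $\tau_i$ receiving the additional pair $(1,0)$. By (F2), having $d$ unexpanded leaves means having each $\tau_i$ exactly once. Hence $c_\sigma\in F_\sigma(X)$ iff $\sigma$ receives the pair $(d,c_\sigma)$.

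(b) Enumerate only the skeletons. The entry is now $\min F_\sigma(X(z))$, or $\infty$ if this set is empty or a segment of $P(\sigma)$ rejects. To compute it, keep only the smallest cost for each state and each $d'$. □

## 4 Pruning According to the Whole Domain of the Cost Variable

Complete filtering reduces to $L^{O(1)}$ attainability tests. We keep $C\in\mathrm{dom}(Cost)$ iff it is attainable. We keep $v\in\mathrm{dom}(V_i)$ iff some $C\in\mathrm{dom}(Cost)$ is attainable after $V_i$ has been fixed to $v$. Fixing a variable creates no hole, so by Proposition 4 it remains to evaluate table systems.

### 4.1 An Elementary Algorithm

**Proposition 5**
*The value of a system of $t$ tables of arity at most $\Delta$, over at most $k$ Boolean variables, can be computed with $2^{k/2+5\Delta/2}(k+t)^{O(1)}$ operations.*

**Proof of Proposition 5**
Form a multigraph whose vertices are the tables, with one edge for each Boolean variable shared by two tables. It has $k'\le k$ edges and maximum degree at most $\Delta$. For a vertex set $S$, let $\mathrm{vol}(S)$ be the sum of its degrees and $\mathrm{cut}(S)$ the number of edges leaving it. Put $\theta=(k'+\Delta)/2$. We use the following observation.

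(∗) If $\mathrm{vol}(S)\le2\theta$ and $\mathrm{cut}(S)>\theta$, then removing a suitable vertex from $S$ decreases $\mathrm{cut}(S)$.

Indeed, more than half of the edge ends in $S$ belong to leaving edges, so the same is true at some vertex of $S$.

Start with a bipartition in which both sides have volume at most $2\theta$. One is obtained by adding vertices to one side until its volume reaches $k'$. While the cut exceeds $\theta$, apply (∗) to a side of largest volume and move the vertex across. The other side had volume at most $k'$, so both volumes stay at most $2\theta$. After at most $k'$ moves we have a bipartition $(S,\bar S)$ with cut at most $\theta$.

Now empty $S$ one vertex at a time. Use (∗) when the current cut exceeds $\theta$, and remove any vertex otherwise. The cut of the remaining set never exceeds $\theta+\Delta$. Do the same, separately, with $\bar S$. List $S$ in reverse order of removal, followed by $\bar S$ in order of removal. Every prefix of this list has cut at most $k/2+3\Delta/2$.

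Process the tables in this order. For each assignment of the Boolean variables crossing the current cut, store the smallest possible sum of the tables already processed. Adding a table requires enumerating these variables together with at most $\Delta$ others, which gives the bound. □

**Proposition 6**
*(a) The constraint can be completely filtered in time $2^{k/2+O(\sqrt{k\log L})}L^{O(1)}$.*

*(b) For weights of any size, the smallest attainable cost, and the smallest attainable cost under each hypothesis $V_i=v$, can be computed with $2^{k/2+O(\sqrt{k\log(n+m)})}(n+m)^{O(1)}$ operations.*

**Proof of Proposition 6**
By Propositions 4(a) and 5, with $\Delta=4b$, one attainability test takes time $2^{k/2+10b}L^{O(1+k/b)}$. Take $b=1+\lfloor\sqrt{k\log L}\rfloor$. For (b), argue in the same way with Proposition 4(b) and with $n+m$ in place of $L$, on at most $nm+1$ instances. □

Part (b) gives the exact lower regrets in the sense of [3], and hence complete filtering of the minimization side. Since $\sqrt{k\log L}\le\varepsilon k+\varepsilon^{-1}\log L$ for every $\varepsilon>0$, both bounds are at most $c^k$ times a polynomial for every fixed $c>\sqrt2$. The degree of the polynomial depends on $c$.

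### 4.2 A Subexponential Algorithm

We use the following result of the preprints [8], [16], in the form given by Koana, Kumabe and Nederlof [13, Theorem 2.2]. We do not reprove it. Only Propositions 7 and 8(b) depend on it.

**Contraction Theorem.** *Consider constraints over $N\ge2$ Boolean variables. Suppose that each constraint has arity at most $N^{9/10}$, that the arities sum to $O(N)$, and that each constraint can be evaluated in time $N^{O(1)}$. Then satisfiability can be decided deterministically in time $2^{O(N/\sqrt{\log N})}$.*

Our constraints are evaluated by looking them up in precomputed tables. The version in [1, Theorem C.1] explicitly allows long descriptions of the constraints, at the price of a factor polynomial in their total length. Here that factor is $2^{O(N^{9/10})}$, which does not affect the bound.

**Proposition 7**
*Given the Contraction Theorem, the constraint can be completely filtered, for arbitrary domains of all its variables, in time*
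$$2^{O(k/\sqrt{\log k})}+2^{O((\log L)^{9/8})}.$$

**Proof of Proposition 7**
If $k<5$ or $k<(\log L)^{9/8}$, Proposition 6(a) gives time $2^{O((\log L)^{9/8})}$.

Otherwise $\log L\le k^{8/9}$. Apply Proposition 4(a) with $b=\lfloor k^{9/10}/4\rfloor\ge1$. Read each table as a constraint that accepts its zero entries, and pad the number of Boolean variables to $N=k$. The arities are at most $4b\le N^{9/10}$, and they sum to at most $2N$. So each system is decided in time $2^{O(k/\sqrt{\log k})}$.

Over all attainability tests, the number of systems and the time to build them are at most

$$2^{4b}L^{O(k^{1/10})}\le2^{O(k^{9/10}+k^{8/9+1/10})}=2^{O(k^{89/90})}.$$

This factor is absorbed by $2^{O(k/\sqrt{\log k})}$. □

### 4.3 The Case of Unit Weights

With unit weights we obtain the *number of distinct values* constraint. Its hard part is the *at-most test*, which asks whether some assignment uses at most a given number of values. Gaspers and Szeider [11, Theorem 1] reduce this test, in time $O(n+m+k)$, to an equivalent one with $O(k^2)$ variables, $O(k^2)$ values and at most $k$ holes. Here the domains are given by their segments.

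**Proposition 8**
*Let all weights be 1.*

*(a) The at-most test can be done in time $O(n+m)+2^{k/2+O(\sqrt{k\log k})}$, and complete filtering in time $2^{k/2+O(\sqrt{k\log k})}(n+m)^{O(1)}$.*

*(b) Given the Contraction Theorem, the at-most test can be done in time $O(n+m)+2^{O(k/\sqrt{\log k})}$, and complete filtering in time $(n+m)^{O(1)}+2^{O(k/\sqrt{\log k})}$.*

**Proof of Proposition 8**
Apply the reduction of [11], and cap the allowed number of values by the number of remaining values. Then $L=O(k^2+1)$, and Propositions 6(a) and 7 give the bounds for the test.

Changing one variable changes the number of distinct values by at most one, so the attainable costs form an interval. Its upper end is the size of a maximum matching between variables and values [3, Proposition 4]. Its lower end is found with at most $n$ at-most tests. Computing this interval for the instance, and under each hypothesis $V_i=v$, gives complete filtering. The additive form in (b) follows from $xy\le x^2+y^2$. □

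## 5 A Lower Bound for General Weights

This section shows that Proposition 8(b) is unlikely to extend to general weights, even if they are written in unary and only the minimization side is constrained.

**Proposition 9**
*Let $g$ be positive, computable, non-decreasing and unbounded. Suppose that the satisfiability of instances with $\mathrm{dom}(Cost)=0..U$ and at most $k$ holes can be decided in time $2^{k/g(k)}L^{O(1)}$. Then FPT = W[1].*

**Proof of Proposition 9**
We reduce from the W[1]-complete problem of deciding whether a simple graph $G$ has a clique of size $\kappa\ge2$. After adding isolated vertices, we identify the vertex set with $\{-1,+1\}^\ell$, where $\ell\ge1$. Put $T=2\ell$ and $M=2^{T+1}$. We build an instance with at most $6\kappa^2\ell$ holes and with $L=(\kappa2^\ell)^{O(1)}$.

Since the weights are non-negative, an instance with $\mathrm{dom}(Cost)=0..U$ is satisfiable iff some set of values of weight at most $U$ meets every domain.

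**A. Columns.** The values are arranged in $Q$ consecutive blocks, called *columns*. The values of each column are labelled $-M,\dots,M$ from left to right, and each column is the domain of one variable. A *configuration* picks one value in each column. We use the same letter for a column and for the label picked in it. The *sign* of a label is $+1$ if the label is non-negative, and $-1$ otherwise.

By adding variables, whose domains the configuration has to meet, we can impose three kinds of conditions.

1. *$x=0$.* Use a singleton domain.
2. *$x'\le x+h$, where $h\ge0$ and column $x'$ immediately follows column $x$.* For each $p\in[-M,M]$, use the domain formed by the labels above $p$ in column $x$ and the labels at most $p+h$ in column $x'$. Each such domain is an interval. A configuration meets all of them iff $x'\le x+h$.
3. *Two columns have equal signs, or opposite signs.* Each condition is a conjunction of two binary clauses on the signs. A clause is a domain formed by two half-columns, so a condition creates at most two holes.

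Let an objective $\sum_xf_x(x)$ and a target $K\le0$ be given, where the $f_x$ are integer functions and $|f_x|,|K|\le B$. Put $\Lambda=(Q+1)B+1$. Give label $p$ of column $x$ the weight $\Lambda+f_x(p)$, and put $U=Q\Lambda+K$. A set of more than $Q$ values weighs at least $(Q+1)(\Lambda-B)=Q\Lambda+1>U$. So the instance is satisfiable iff some configuration obeys all conditions and has objective at most $K$.

**B. Links.** A *link of length $H$* from column $x$ to column $x'$, where $1\le H\le2^T$, serves to enforce $|x'-x|\le H$ without holes. Place columns $y_{-M+1},\dots,y_M$ between $x$ and $x'$, and write $y_{-M}=x+H$ and $y_{M+1}=x'$. With conditions of the second kind, impose

$$y_{-M}\ge y_{-M+1}\ge\dots\ge y_{M+1}.$$

Let $\varphi_i(y)=\min(y-i,0)+\max(y-i-2H,0)$. This function is constant on $[i,i+2H]$ and strictly increasing elsewhere. The *slack* of the link is

$$\sum_{i=-M}^{M}\bigl(\varphi_i(y_i)-\varphi_i(y_{i+1})\bigr).$$

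It is a sum of functions of single columns, and each of the displayed differences is a non-negative integer.

Suppose that the slack is zero. Then $y_i>y_{i+1}$ implies that both numbers lie in $[i,i+2H]$. If there is no such index $i$, then $x'=x+H$. Otherwise, let $i_1$ and $i_2$ be the first and the last one. Then

$$x'\le x+H=y_{i_1}\le i_1+2H\le i_2+2H\le y_{i_2+1}+2H=x'+2H.$$

In both cases $|x'-x|\le H$.

Conversely, if $|x'-x|\le H$ and $|x|\le2^T$, we obtain slack zero by taking $y_i=x+H$ for $i\le x'$ and $y_i=x'$ for $i>x'$.

**C. Walks.** A *walk* consists of columns $x_0,x_1,\dots,x_p$ with the condition $x_0=0$. Its $j$-th *step* is a link of length $H_j$ from $x_{j-1}$ to $x_j$. Its *reward* is $\sum_j\gamma_j|x_j|$, with integer coefficients satisfying $\gamma_j>\sum_{i>j}\gamma_i$.

Let $\eta_j$ be the sign of $x_j$. The reward equals

$$\sum_j\gamma_j\eta_jx_j=\sum_j(x_j-x_{j-1})\sum_{i\ge j}\gamma_i\eta_i ,$$

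and the inner sum is non-zero and has sign $\eta_j$. Define the *ideal positions* by $x_j^*=\sum_{i\le j}\eta_iH_i$. If all slacks are zero, the reward is therefore at most $\sum_j\gamma_j\eta_jx_j^*$, with equality only if $x_j=x_j^*$ for all $j$.

**D. The Instance.** Create $\kappa$ groups of $\ell$ columns. Their signs name vertices $v_1,\dots,v_\kappa$ of $G$. For each pair of groups, let $\rho_0,\dots,\rho_{T-1}$ be the concatenation of their signs, and put

$$a_t=\sum_{i<t}\rho_i2^i,\qquad\beta_t=4^{T-t}.$$

Note that $|a_t|<2^t$, and that $a_T$ determines all the $\rho_i$. For this pair we create two walks. For $t=0,\dots,T-1$ in turn, the first walk receives one step and the second walk receives two. The signs of the columns reached are tied to $\rho_t$ by conditions of the third kind.

| Walk | Length | Sign | Coefficient | Ideal position |
|---|---|---|---|---|
| first | $2^t$ | $\rho_t$ | $\beta_t$ | $a_t+\rho_t2^t$ |
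| second | $2^t$ | $-\rho_t$ | $2\beta_t$ | $a_t-\rho_t2^t$ |
| second | $2^{t+1}$ | $\rho_t$ | $\beta_t$ | $a_t+\rho_t2^t$ |

Since $3\sum_{t<t'<T}\beta_{t'}<\beta_t$, the coefficients satisfy the requirement of part C. The ideal positions have the prescribed signs, and their absolute values are below $2^T$. They can thus be realized with zero slacks. At these positions the two walks have total reward

$$\sum_{t<T}\Bigl(2\beta_t(2^t+\rho_ta_t)+2\beta_t(2^t-\rho_ta_t)\Bigr)=\sum_{t<T}4\beta_t2^t=:K_0 ,$$

which does not depend on the signs.

The last column of the first walk also carries a *penalty*. It is 0 if the label is the number $a_T$ of a pair of adjacent vertices, and 1 otherwise.

Let $\Gamma$ be one more than $M$ times the sum of the coefficients of all walks, so that $\Gamma$ exceeds every possible total reward. The objective is

$$\Gamma\cdot(\text{total slack})+(\text{total penalty})-(\text{total reward}),$$

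and the target is $K=-\binom\kappa2K_0$.

If some slack is positive, the objective is positive. If all slacks are zero, part C shows that the objective is at least $K$, with equality iff all walks are at their ideal positions and no penalty is paid. Hence the target can be met iff $v_1,\dots,v_\kappa$ can be chosen pairwise adjacent.

**E. Running Time.** There are $Q=O(\kappa^2TM)$ columns and $O(QM)$ values and variables. Moreover, $\Gamma=O(\kappa^2M4^T)$, and we can take $B=O(\Gamma M)$. So $L$ and the construction time are $(\kappa2^\ell)^{O(1)}$, with an exponent independent of $\kappa$. Only the sign conditions create holes, and they create at most $2\cdot3T\binom\kappa2\le6\kappa^2\ell$ of them.

Put $k=6\kappa^2\ell$. If $g(k)\ge6\kappa^2$, the assumed algorithm runs in time $2^\ell L^{O(1)}$, which is polynomial in $\kappa$ and the size of $G$. Otherwise $g(\ell)<6\kappa^2$. Then $\ell$ is bounded by a computable function of $\kappa$, and we use exhaustive search. The clique problem is thus fixed-parameter tractable. □

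## 6 Positioning of the Results

**Earlier Filtering Algorithms.** Bessiere et al. [4] proved that minimizing the number of distinct values is NP-hard, and studied relaxations of this problem. Cambazard and Fages [7] gave an incomplete Lagrangian filtering for the weighted minimization side. Parameterizing by holes is due to Bessiere et al. [5]. Their enumeration of segments, combined with [3], gives the factor $2^k$ that Proposition 6(b) improves.

The closest result is the $O(1.6181^kk^2+n+m)$ at-most test of Gaspers and Szeider [11, Theorem 2], see also [12], which is restricted to unit weights. Proposition 8 keeps their kernel and replaces their branching algorithm. We are not aware of an earlier pseudo-polynomial complete filtering algorithm for the weighted equality constraint, even for interval variables.

**Origin of the Techniques.** The exchange argument of Proposition 1 comes from [2] and [9]. Splitting a computation by guessing intermediate states is a classical device for branching programs [6], and Nagao, Seto and Teruyama [15] used it in satisfiability algorithms. The marking of a tree and the order encoding in Sect. 3 are standard.

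The subexponential evaluation of a table system is due entirely to [8] and [16]. Other parameterized consequences of those preprints appear in [10] and [14]. What is added here is the reduction of the whole constraint to systems with one Boolean variable per hole, the bounds that follow from it, and the construction of Sect. 5.

## 7 Conclusion

The complete pruning of [3] extends from each side separately to the whole constraint, and from intervals to arbitrary domains. With the cost in unary, an elementary algorithm has a dependence $c^k$ on the number of holes, for any $c>\sqrt2$. Given the Contraction Theorem, this dependence becomes $2^{O(k/\sqrt{\log k})}$, at the price of an additive quasi-polynomial term. That term can be made polynomial for unit weights, but not for general weights unless FPT = W[1].

These are worst-case results with large polynomial factors, and the algorithms have not been implemented. The algorithms of [3] remain much faster in the cases where they are complete. We do not know whether the quasi-polynomial term can be removed for the whole constraint when the weights are bounded by a constant.

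## References

1. *A Randomized Subexponential Algorithm for TSP with Arbitrary Real Weights.* Preprint, arXiv:2612.29550, (2026).
2. Baptiste, P.: Polynomial Time Algorithms for Minimizing the Weighted Number of Late Jobs on a Single Machine with Equal Processing Times. *Journal of Scheduling* 2, 245–252, (1999).
3. Beldiceanu, N., Carlsson, M., Thiel, S.: Cost-Filtering Algorithms for the two Sides of the Sum of Weights of Distinct Values Constraint. SICS Technical Report T2002:14, (2002).
4. Bessiere, C., Hebrard, E., Hnich, B., Kiziltan, Z., Walsh, T.: Filtering Algorithms for the NValue Constraint. *Constraints* 11(4), 271–293, (2006).
5. Bessiere, C., Hebrard, E., Hnich, B., Kiziltan, Z., Quimper, C.-G., Walsh, T.: The Parameterized Complexity of Global Constraints. In *AAAI 2008*. arXiv:0903.0467.
6. Borodin, A., Razborov, A., Smolensky, R.: On Lower Bounds for Read-k-Times Branching Programs. *Computational Complexity* 3, 1–18, (1993).
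7. Cambazard, H., Fages, J.-G.: New Filtering for AtMostNValue and its Weighted Variant: A Lagrangian Approach. *Constraints* 20(3), (2015).
8. Claude (Anthropic): A $2^{o(n)}$ Time Algorithm for 3-SAT. Preprint, hexagonmath.org/pdf/2610.00577, (October 2026).
9. Even, G., Levi, R., Rawitz, D., Schieber, B., Shahar, S., Sviridenko, M.: Algorithms for Capacitated Rectangle Stabbing and Lot Sizing with Joint Set-Up Costs. *ACM Transactions on Algorithms* 4(3), (2008).
10. Firbas, A., Sorge, M.: Cluster Editing in Subexponential Fixed-Parameter Time. Preprint, arXiv:2611.27956, (2026).
11. Gaspers, S., Szeider, S.: Kernels for Global Constraints. In *IJCAI 2011*. arXiv:1104.2541.
12. Gaspers, S., Szeider, S.: Guarantees and Limits of Preprocessing in Constraint Satisfaction and Reasoning. *Artificial Intelligence* 216, (2014). arXiv:1406.3124.
13. Koana, T., Kumabe, S., Nederlof, J.: Subexponential-Time Algorithms for $k$-Set Cover and Hamiltonicity via Containers. Preprint, arXiv:2612.05927, (2026).
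14. Kundu, M., Panolan, F., Saurabh, S., Xue, J., Zehavi, M.: After ETH: Foundations of Subexponential Parameterized Algorithms. Preprint, arXiv:2612.03668, (2026).
15. Nagao, A., Seto, K., Teruyama, J.: Satisfiability Algorithm for Syntactic Read-k-times Branching Programs. In *ISAAC 2017*.
16. OpenAI: The Exponential Time Hypothesis is False. Preprint, github.com/openai/math, (October 2026).
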